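# The Onset Depth of Poly-GNNs and the Signal Created by Graph Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinas and Amini showed that, under a separation condition, the poly-GNN features $A^kX$ of a contextual stochastic block model (CSBM) with degrees of order $\nu$ have signal-to-noise ratio (SNR) of order $\sqrt\nu$ at every depth. We ask whether the graph noise responsible for this ceiling can also create a signal where the expected graph leaves none. It can. Every CSBM of fixed shape has an *onset depth* $K$, odd or infinite, and the noise at depth $k$ is of order $\nu^k/\sqrt{\min\{\nu^k,\nu^K,n\}}$, with no separation condition. The SNR is bounded below depth $K$ and can jump to order $\sqrt\nu$ at depth $K$. Every odd $K\ge3$ occurs with at most $6\log_2K$ classes. The least rate-optimal depth can therefore be exponential in the number of classes.

## 1 Introduction

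The theory of graph neural networks (GNNs) on random graphs usually gives two roles to the adjacency matrix $A$. Its expectation carries the signal, and the fluctuation $A-\mathbb EA$ is noise. Vinas and Amini [1] made this precise for linear networks. They found that graph noise holds the SNR at the same rate for all depths, so that one layer is already rate-optimal.

Their theorem assumes that the expected graph keeps the class means apart. They remark that the noise rate might be different without this assumption. In this paper we determine that rate, and we show that the two roles can be exchanged: the whole signal may come from the fluctuation of $A$. Such a signal appears only at a particular depth, which can be very large.

### 1.1 Poly-GNNs and their SNR

Node $i\in[n]$ has a label $y_i\in[L]$ and a feature $x_i\in\mathbb R^d$, the $i$th row of $X$. A depth-$k$ *poly-GNN* applies a linear classifier to the rows of $\phi^{(k)}=A^kX$. For nodes $i,j$ in classes $\ell\ne\ell'$, put

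$$
\mathrm{SNR}_k(\ell,\ell')=\frac{\|\mathbb E\phi_i^{(k)}-\mathbb E\phi_j^{(k)}\|}{\bar D_k},\qquad
\bar D_k^2=\frac1n\sum_{i'}\|\phi_{i'}^{(k)}-\mathbb E\phi_{i'}^{(k)}\|^2 .
$$

The SNR of [1] is the minimum over pairs of classes. When it diverges, the nearest-center rule misclassifies a vanishing fraction of the nodes.

### 1.2 CSBM and Signal from Backtracking

In the CSBM [3], the graph is undirected and has no loops. Its edges are independent with $\mathbb P(A_{ij}=1)=B_{y_iy_j}$, and $x_i=\mu(y_i)+\varepsilon_i$. We treat the labels as deterministic and write

$$B=\frac\nu n\bar B,\qquad Q=\bar B\,\mathrm{diag}(\pi),$$

where $\pi$ lists the class proportions. The expected graph acts on the class means as $\nu Q$. The separation condition of [1] asks that the rows of $Q^k\mu$ be distinct.

Consider two equal classes with

$$\bar B=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad \mu=(2,-1)^T .$$

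Here $Q\mu=0$, so the expected graph erases the means in one step. In the sampled graph, however, the walks $j\to j'\to j$ multiply $x_j$ by the degree of $j$. This turns $\mu$ into $\nu(3,-3)^T$, which is outside the kernel of $Q$. A third layer gives class centers $\nu^2(-3/2,-3)^T$ to leading order. We will see that the noise is only of order $\nu^{3/2}$. So, if $\nu^3\le n$, the SNR is bounded at depths one and two and has order $\sqrt\nu$ at depth three.

### 1.3 Paper Overview

**Technical contributions.**

- A cutting identity for walk sequences gives the signal and noise rates after all cancellations.
- A Gaussian limit in total variation shows that nonlinear readouts also fail below the onset.
- An explicit construction triples the onset depth with every three added classes.

Section 2 states the results and discusses earlier work. Sections 3 and 4 treat the signal and the noise. Section 5 studies the size of the onset depth.

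**Notation.** We identify functions $[L]\to\mathbb R^d$ with $L\times d$ matrices. Operators act on columns, and products of functions are pointwise. The membership matrix is $Z\in\{0,1\}^{n\times L}$. Depths are fixed as $n\to\infty$, and implicit constants may depend on the depth and the model. We write $Y_n\asymp_Pa_n$ if both $Y_n/a_n$ and $a_n/Y_n$ are bounded in probability.

## 2 Main result

We make four assumptions throughout.

- **(A1)** $\bar B$ is fixed, symmetric and nonnegative, with no zero row.
- **(A2)** $\nu=\nu_n\to\infty$ and $\nu=o(n)$.
- **(A3)** Class $\ell$ has $\pi_\ell n+O(1)$ nodes, for fixed $\pi_\ell>0$.
- **(A4)** The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2I_d)$ and independent of $A$. The parameters $d$, $\mu$ and $\sigma>0$ are fixed.

Compared with [1], we fix the shape of the model and take Gaussian features. We need neither separation nor $\nu\gtrsim\log n$.

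A *tree walk* is a walk whose distinct undirected edges form a tree, taken up to renaming of the vertices. The tree is rooted at the start of the walk, and $e(w)$ is its number of edges. For a function $u$ on $[L]$, define

$$
t(w;u)(\ell)=\sum_{\lambda}\ \prod_{v\to v'}Q_{\lambda(v)\lambda(v')}\ u\big(\lambda(\mathrm{end}\,w)\big). \tag{1}
$$

The sum is over labelings $\lambda$ of the vertices by $[L]$ that give the root label $\ell$. The product is over parent–child pairs. Set

$$\theta_h=\sum_{w:\ 2h\text{ steps},\ e(w)=h}t(w;\mu).$$

For example, $\theta_0=\mu$ and $\theta_1=(Q\mathbf 1)\mu$.

**Definition.** Let $\kappa=\inf\{h\ge0:Q\theta_h\ne0\}$. The *onset depth* is $K=2\kappa+1$, possibly infinite. For $k\ge K$, let $\xi_k=Q^{k-2\kappa}\theta_\kappa$.

The operator $Q$ is self-adjoint for the inner product weighted by $\pi$. Hence $\ker Q^j=\ker Q$ for $j\ge1$, and $\xi_k\ne0$. The separation condition of [1] implies $K=1$.

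### 2.1 Informal statement

**Theorem 1 (Informal).** *Suppose $\nu=n^{o(1)}$. For every odd $K\ge3$ there is a CSBM with at most $6\log_2K$ classes and $Q\mu=0$ in which every pair of classes satisfies*

$$\mathrm{SNR}_k=O_P(1)\quad\text{for }k<K,\qquad \mathrm{SNR}_k\asymp_P\sqrt\nu\quad\text{for }k\ge K .$$

*For two of these classes, no rule based on a node's rows of $X,AX,\dots,A^{K-1}X$ is asymptotically better than a coin toss. The sign of its entry of $A^KX$ tells them apart.*

The expected graph cannot produce such a delay. By the Cayley–Hamilton theorem, two classes separated by some $Q^k\mu$ with $k\ge1$ are separated by one with $1\le k\le L$.

### 2.2 Formal statement

**Signal and noise bounds.** The onset depth governs both parts of the SNR.

**Theorem 2 (Signal).** *If $y_i=\ell$, then up to an error $O(\nu^k/n)$,*

$$
\mathbb E\phi_i^{(k)}=\begin{cases}
O(\nu^{(k-1)/2}),&k<K,\ k\text{ odd},\\
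\nu^{k/2}\big(\theta_{k/2}(\ell)+O(1/\nu)\big),&k<K,\ k\text{ even},\\
\nu^{k-\kappa}\big(\xi_k(\ell)+O(1/\nu)\big),&k\ge K.
\end{cases}
$$

**Theorem 3 (Noise).** *For every $k\ge1$,*

$$\bar D_k\asymp_P\frac{\nu^k}{\sqrt{\min\{\nu^k,\nu^K,n\}}}.$$

*If $k>K$ and $\nu^K=o(n)$, then in probability*

$$\nu^{K-2k}\bar D_k^2\to\sum_{\ell,\ell'}\pi_\ell Q_{\ell\ell'}\|\xi_{k-1}(\ell')\|^2>0 .$$

**Theorem 4 (Main result).** *Fix $k\ge1$ and $\ell\ne\ell'$.*

*(a) If $k<K$, then $\mathrm{SNR}_k(\ell,\ell')=O_P(1)$. For odd $k$ it is $O_P(\nu^{-1/2})$.*

*(b) If $k\ge K$ and $\xi_k(\ell)=\xi_k(\ell')$, then $\mathrm{SNR}_k(\ell,\ell')=O_P(\nu^{-1/2})$.*

*(c) If $k\ge K$, $\xi_k(\ell)\ne\xi_k(\ell')$ and $\nu^{K-1}=O(n)$, then*

$$\mathrm{SNR}_k(\ell,\ell')\asymp_P\min\{\nu,\ n/\nu^{K-1}\}^{1/2}.$$

*(d) If $k\ge K$ and $\nu^{K-1}/n\to\infty$, then $\mathrm{SNR}_k(\ell,\ell')\to0$ in probability.*

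*Proof.* Divide the differences of the means in Theorem 2 by the rate in Theorem 3. That rate is at least $\nu^k/\sqrt n$, so the error $O(\nu^k/n)$ adds $O_P(n^{-1/2})$ to the ratio. In case (c) this error is $o(\nu^{k-\kappa})$, because $\nu^\kappa=O(\sqrt n)$. ∎

For $3\le K<\infty$, the SNR in (c) is not monotone in the density. Its order peaks at $\nu\asymp n^{1/K}$.

**Arbitrary readouts.** A bounded SNR does not by itself exclude consistent classification. The next theorem does.

**Theorem 5 (Limit below the onset).** *Let $k<K$, $\nu=n^{o(1)}$ and $y_i=\ell$. Then $\Phi_i=(\nu^{-j/2}\phi_i^{(j)})_{0\le j\le k}$ converges in total variation to a nondegenerate Gaussian law $\mathcal G_\ell$. The $j$th block of its mean is $\theta_{j/2}(\ell)$ for even $j$ and zero for odd $j$.*

Consider any sequence of tests between two classes that observe $\Phi_i$ and know the model. The sum of their two error probabilities has lower limit at least $1-\mathrm{TV}(\mathcal G_\ell,\mathcal G_{\ell'})$, which is positive.

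**Size of the onset depth.** For a rooted tree $T$ with $|T|$ edges, define $t_T\in\mathbb R^L$ recursively. A single vertex gives $\mathbf 1$. If the children of the root carry subtrees $T_1,\dots,T_p$, then $t_T=\prod_j(Qt_{T_j})$. Put

$$\tau=\inf\{|T|:Q(t_T\mu)\ne0\},\qquad \eta_h=\sum_{T\text{ plane},\ |T|=h}t_T ,$$

where a plane tree is a rooted tree with ordered children.

**Theorem 6 (Late onset).** *The following models exist, with $d=1$, equal class proportions and positive $\bar B$.*

*(a) For each odd $K\ge3$, a model with onset depth $K$ and $L\le6\log_2K$, in which $\xi_k$ has distinct entries for all $k\ge K$. Two of its classes have the same law $\mathcal G_\ell$ for every $k<K$ and opposite signs in $\xi_K$.*

*(b) For each $L\ge8$, a model with $3^{L/3}/6\le K=2\tau+1<\infty$ and nonconstant $\xi_K$.*

Theorem 1 follows from Theorems 2–6. With 20 classes, the construction in (b) gives $K=727$.

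For the converse we also allow layers to drop edges, as in DropEdge [17]. A *masked poly-GNN* has features $A_1\cdots A_kX$, where $A_a$ is the entrywise product of $A$ with a symmetric 0–1 mask $M_a$. The vectors $((M_a)_{ij})_{a\le k}$, $i<j$, are i.i.d. and independent of $(A,X)$. Their law is fixed, and each coordinate has positive mean. The SNR is defined as before.

**Theorem 7 (Upper bounds).**

*(a) Always $K\ge2\tau+1$. If $\tau<\infty$, then $2\tau+2\le5\cdot3^{L/3}$, and $K=2\tau+1$ unless $Q(\eta_\tau\mu)=0$.*

*(b) The finite onset depths of $L$-class models are bounded by a function of $L$.*

*(c) Suppose $Q\mu=0$ and $\nu=n^{o(1)}$. Every masked poly-GNN of depth $k\le2\tau$ has SNR $O_P(1)$ for all pairs. If $\tau<\infty$, some masked poly-GNN of depth $2\tau+1$ or $2\tau+2$ has $1/\mathrm{SNR}=O_P(\nu^{-1/2})$ for some pair.*

With masks, the worst finite depth needed to separate any classes in these models is therefore exactly of order $3^{L/3}$. Without masks, the same upper bound holds unless the smallest trees cancel in $Q(\eta_\tau\mu)$. In that exceptional case we have only the non-explicit bound (b).

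### 2.3 Previous Work

Baranwal, Fountoulakis and Jagannath [4] found the $\sqrt\nu$ gain from one convolution. Vinas and Amini [1] extended it to all fixed depths under separation, and we use their language of walk sequences. Their later central limit theorem [2] describes the centered features on the scale $\nu^{k-1/2}$, which corresponds to $K=1$. When $Q\mu=0$ and $k\ge2$, Theorem 3 shows that the fluctuations vanish on that scale.

Depth is known to help by averaging out feature noise, both for corrected convolutions [5] and at bounded degree above the Kesten–Stigum threshold [6]. In those results the expected graph already transmits the signal. The signal studied here is absent from mean-field limits such as [7].

Closed tree walks are classical in the moment method [8, 9], and the pairing argument for Theorem 5 is in the style of [10]. The vectors $t_T$ are weighted tree homomorphism counts, which characterize color refinement [11, 12]. Our proof of Theorem 7(a) refines the dimension argument used for tree automata [13]. Exponential lower bounds on homomorphism witnesses were recently proved for the Weisfeiler–Leman hierarchy [14, 15]. Those concern the distinction of two fixed graphs, whereas we need the particular sum of walks in $A^k$ to exceed its sampling noise. Koehler and Mossel [16] show a related failure of low-degree polynomials for broadcasting on trees with vanishing second eigenvalue. Our masks adapt color coding [18].

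## 3 Signal Analysis

### 3.1 Reduction to Tree Walks

A *tree sequence* $\boldsymbol w=(w_1,\dots,w_r)$ is a tuple of walks from a common root whose union is a tree, again up to renaming. Define $t(\boldsymbol w;u_1,\dots,u_r)$ as in (1), with a factor $u_s$ at the end of each $w_s$.

The *spine* of a walk is the path from the root to its endpoint. A walk in a tree crosses its spine edges an odd number of times and all other edges an even number of times.

**Lemma 1.** *Let $u_s\in\mathbb R^L$, $m=k_1+\dots+k_r$ and $y_i=\ell$. Then*

$$
\mathbb E\prod_s(A^{k_s}Zu_s)_i=\sum_{\boldsymbol w}\nu^{e(\boldsymbol w)}t(\boldsymbol w;u_1,\dots,u_r)(\ell)+O\Big(\frac{\nu^m}n\prod_s\|u_s\|\Big),
$$

*where $\boldsymbol w$ ranges over tree sequences with lengths $k_1,\dots,k_r$. The same holds for $\mathbb E\prod_s(A^{k_s})_{ii}$, with closed walks and $u_s=\mathbf 1$.*

*Proof.* Expand into walks and group them up to renaming. Suppose the union has $v$ non-root vertices and $e$ edges. It is connected, so $v\le e\le m$, with $v=e$ exactly for trees. A class labeling $\lambda$ has $n^v\prod\pi_{\lambda(\cdot)}+O(n^{v-1})$ placements in $[n]$, where the product is over non-root vertices. Each placement is present with probability $(\nu/n)^e\prod_{\text{edges}}\bar B_{\lambda(\cdot)\lambda(\cdot)}$. Trees give the stated main term. Everything else carries a factor $1/n$. ∎

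### 3.2 Cutting at Single Edges

Call an edge *single* if the whole sequence crosses it exactly once. A *core* is a tree sequence with no single edge, and it may include walks of length zero. Define

$$F_ku=\sum_{w\text{ of length }k}\nu^{e(w)}t(w;u),\qquad c_0(u)=u,\qquad c_j(u)=\nu QF_{j-1}u\quad(j\ge1).$$

**Lemma 2 (Cutting identity).** *The sum over $\boldsymbol w$ in the first formula of Lemma 1 equals*

$$
\sum_{0\le a_s\le k_s}\ \sum_{\substack{\text{cores }\boldsymbol v\text{ with}\\ \text{lengths }a_1,\dots,a_r}}\nu^{e(\boldsymbol v)}\,t\big(\boldsymbol v;c_{k_1-a_1}(u_1),\dots,c_{k_r-a_r}(u_r)\big)(\ell).
$$

*Proof.* Let $a_s$ be the number of steps of $w_s$ before its first single edge, with $a_s=k_s$ if there is none. That edge disconnects the tree. The walk $w_s$ never returns across it, and no other walk visits the far side.

Hence all crossings of an edge of the initial segments occur within those segments, so the segments form a core. If $a_s<k_s$, the rest of $w_s$ is one new edge followed by an arbitrary tree walk of length $k_s-a_s-1$ on new vertices. Attaching such continuations to a core inverts the decomposition. Summing over a continuation and its labels gives $\nu QF_{k_s-a_s-1}u_s$. ∎

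Let $G_a$ be the part of $F_a$ that comes from cores. Write $c_j=c_j(\mu)$ and $f_j=F_j\mu$, and regard all of these as polynomials in $\nu$. For $r=1$, Lemma 2 gives

$$f_k=\sum_{a=0}^kG_ac_{k-a},\qquad\text{where } G_0=I,\quad G_1=0,\quad\deg G_a\le a/2. \tag{2}$$

### 3.3 Proof of Theorem 2

By Lemma 1, $\mathbb E\phi_i^{(k)}=f_k(y_i)+O(\nu^k/n)$. By definition, $\theta_h$ is the coefficient of $\nu^h$ in $f_{2h}$. The theorem therefore follows from the next lemma.

**Lemma 3.** *For $k<K$, both $c_k$ and $f_k$ have degree at most $\lfloor k/2\rfloor$. For $k\ge K$, both have leading term $\nu^{k-\kappa}\xi_k$. In particular, $\deg c_k\le\max\{k/2,k-\kappa\}$ for all $k$.*

*Proof.* We use induction on $k$. The case $k=0$ is clear.

Let $1\le k<K$. If $k$ is even, then $\deg f_{k-1}\le k/2-1$, so $\deg c_k\le k/2$. If $k=2h+1$, then $h<\kappa$ and $Q\theta_h=0$. Thus $\deg Qf_{2h}\le h-1$ and $\deg c_k\le h$. In both cases (2) gives $\deg f_k\le k/2$.

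Let $k\ge K$. The leading term of $f_{k-1}$ is $\nu^\kappa\theta_\kappa$ if $k=K$, and $\nu^{k-1-\kappa}\xi_{k-1}$ otherwise. So $c_k$ has leading term $\nu^{k-\kappa}\xi_k$. Each term of (2) with $a\ge2$ has degree at most $\max\{k/2,\,k-\kappa-a/2\}<k-\kappa$. Hence $f_k$ has the same leading term as $c_k$. ∎

## 4 Noise Analysis

### 4.1 Isolating the First Edge

Terms containing $\nu^{-K}$ or $\nu^{-\kappa}$ are zero when $K=\infty$.

**Lemma 4.** *We have $\phi^{(k)}-\mathbb E\phi^{(k)}=(A-\mathbb EA)Zc_{k-1}+R$, where*

$$n^{-1}\mathbb E\|R\|_F^2=O\big(\nu^k+\nu^{2k-K-1}+\nu^{2k}/n\big).$$

*Proof.* We work in one feature coordinate. Define the bilinear forms

$$\Gamma_{ab}(u,u')=\sum_{\text{cores }\boldsymbol v\text{ with lengths }a,b}\nu^{e(\boldsymbol v)}t(\boldsymbol v;u,u')-(G_au)(G_bu').$$

They vanish if $a=0$ or $b=0$. In general they are $O(\nu^{(a+b)/2}\|u\|\|u'\|)$, since a core crosses each edge at least twice. Lemmas 1 and 2 give

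$$
\mathrm{Cov}\big((A^kZu)_i,(A^{k'}Zu')_i\big)=\sum_{a=1}^k\sum_{b=1}^{k'}\Gamma_{ab}\big(c_{k-a}(u),c_{k'-b}(u')\big)(y_i)+O\Big(\frac{\nu^{k+k'}}n\|u\|\|u'\|\Big).
$$

Apply this to the four covariances in the variance of $(A^kZ\mu-AZc_{k-1})_i$, noting that $\|c_{k-1}\|=O(\nu^{k-1})$. All terms with $a=1$ or $b=1$ cancel. What remains is

$$\sum_{a,b=2}^k\Gamma_{ab}(c_{k-a},c_{k-b})(y_i)+O(\nu^{2k}/n).$$

Lemma 3 gives

$$\nu^{a/2}\|c_{k-a}\|=O\big(\nu^{k/2}+\nu^{k-\kappa-a/2}\big), \tag{3}$$

so this variance obeys the claimed bound.

The rest of $R$ is $A^k\varepsilon$, whose $i$th entry has second moment $\sigma^2\mathbb E(A^{2k})_{ii}$. A closed tree walk of length $2k$ has at most $k$ edges. By Lemma 1, this moment is $O(\nu^k+\nu^{2k}/n)$. ∎

**Lemma 5.** *For fixed $u\in\mathbb R^L$, in probability,*

$$(n\nu)^{-1}\|(A-\mathbb EA)Zu\|^2\to\sum_{\ell,\ell'}\pi_\ell Q_{\ell\ell'}u(\ell')^2 .$$

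*Proof.* Each entry $Y_i$ of $(A-\mathbb EA)Zu$ is a sum of independent, bounded, centered variables. We have $\mathbb EY_i^2=\nu\,(Qu^2)(y_i)+o(\nu)$ and $\mathbb EY_i^4=O(\nu^2)$. For $i\ne j$, the entries $Y_i$ and $Y_j$ are independent given $\zeta=A_{ij}-\mathbb EA_{ij}$. Therefore

$$\mathrm{Cov}(Y_i^2,Y_j^2)=u(y_i)^2u(y_j)^2\,\mathrm{Var}(\zeta^2)=O(\nu/n).$$

Chebyshev's inequality completes the proof. ∎

We also need a standard small-ball estimate.

**Lemma 6.** *Let $C\ne0$ be a square matrix, $v$ a vector and $g$ a standard Gaussian vector. For $\delta>0$,*

$$\mathbb P\big(\|Cg+v\|^2\le\delta\|C\|_F^2\big)\le2\sqrt\delta .$$

*Proof.* Let $s_j$ be the singular values of $C$. For $x>0$, Gaussian integration gives

$$\mathbb E\exp(-x\|Cg+v\|^2)\le\prod_j(1+2xs_j^2)^{-1/2}\le(2x\|C\|_F^2)^{-1/2}.$$

Apply Markov's inequality with $x=1/(2\delta\|C\|_F^2)$. ∎

### 4.2 Proof of Theorem 3

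Each row of $(A-\mathbb EA)Zc_{k-1}$ has mean square $O(\nu\|c_{k-1}\|^2)$. By Lemma 4 and (3) with $a=1$,

$$\mathbb E\bar D_k^2=O\big(\nu^k+\nu^{2k-K}+\nu^{2k}/n\big). \tag{4}$$

This proves the upper bound.

Suppose that $k>K$ and $\nu^K=o(n)$. The bound in Lemma 4 is then $o(\nu^{2k-K})$, while $c_{k-1}=\nu^{k-1-\kappa}(\xi_{k-1}+O(1/\nu))$. Lemma 5 gives the stated limit. It is positive because $\xi_{k-1}\ne0$ and $Q$ has no zero column.

Passing to subsequences, it remains to prove the lower bound when $k\le K$ or $\nu^K/n$ is bounded away from zero. In both cases the middle term of (4) is dominated by the other two.

The average degree $\bar d$ satisfies $\bar d/\nu\to\pi^T\bar B\pi>0$ in probability. Since $\|A\|\ge\bar d$, and by Jensen's inequality applied to $\operatorname{tr}A^2=n\bar d$,

$$\|A^k\|_F^2=\operatorname{tr}A^{2k}\ge\max\{\bar d^{\,2k},\ n\bar d^{\,k}\}.$$

Condition on $A$ and apply Lemma 6 with $C=\sigma A^k$ to one feature coordinate. This gives $(\nu^k+\nu^{2k}/n)/\bar D_k^2=O_P(1)$. ∎

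**On dominant walk types.** In [1] the variance comes from two paths that share their first edge. The proof shows what replaces them when $k>K$ and $\nu^K=o(n)$. The two paths stop after $k-2\kappa$ steps, and each continues with a tree walk of $2\kappa$ steps on $\kappa$ edges.

### 4.3 Proof of Theorem 5

Call a tree sequence *doubled* if it crosses every edge exactly twice in total.

**Lemma 7.** *In a doubled sequence, each walk crosses its spine edges once and its other edges twice. The walks split into blocks that meet only at the root. Each block is either one closed walk, or two walks with the same nonempty spine and no common vertex off it.*

*Proof.* The first claim follows from parity. Thus an edge that a walk uses off its spine is used by no other walk, and each spine edge lies on exactly two spines.

Pair two walks if their spines have the same first edge. Any spine through a later edge of either spine also contains that first edge. So paired spines coincide. Finally, two walks that share a non-root vertex also share the edge to its parent. This gives both disjointness claims. ∎

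Given $A$, the vector $\Phi_i$ is Gaussian with mean $m_i$ and covariance $\sigma^2H_i\otimes I_d$, where

$$m_i=\big(\nu^{-j/2}(A^jZ\mu)_i\big)_{j\le k},\qquad H_i=\big(\nu^{-(a+b)/2}(A^{a+b})_{ii}\big)_{a,b\le k}.$$

Since $\nu=n^{o(1)}$, all errors from Lemma 1 vanish in the limit.

*The conditional mean.* By Lemma 3, $\nu^{-j/2}c_j$ converges for each $j\le k$. Expand a joint moment of the coordinates of $m_i$ by Lemma 2. A core of total length $a$ contributes $O(\nu^{e(\boldsymbol v)-a/2})$, so only doubled cores survive.

Their weights factor over the blocks of Lemma 7, and any choice of blocks joined at the root is a doubled core. The limiting moment is therefore a sum, over partitions into singletons and pairs, of products of singleton and pair weights. This is Wick's formula. The pair weights are limits of covariances, so they form a positive semidefinite matrix. By the method of moments, $m_i$ converges in law to a Gaussian vector. Theorem 2 gives its mean.

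*The conditional covariance.* Apply Lemma 1 to the first two moments of an entry of $H_i$. Again only doubled sequences survive. By Lemma 7, the limiting second moment is the square of the limiting mean. So $H_i$ converges in probability to a deterministic matrix $H$.

We show that $H$ is positive definite. Cut a doubled closed walk of length $a+b$ after $a$ steps, and reverse the second part. By Lemma 7, this gives two walks that share a spine and nothing else. Hence

$$H_{ab}=\sum_\gamma\omega(\gamma)\,q_a(\gamma)\,q_b(\gamma).$$

Here $\gamma$ ranges over labeled spines starting with label $\ell$, and $\omega(\gamma)\ge0$ is the product of the entries of $Q$ along $\gamma$. The factor $q_a(\gamma)$ is the total off-spine weight of the walks of length $a$ that cross the edges of $\gamma$ once and their other edges twice.

If $\gamma$ has $a$ edges, then $q_a(\gamma)=1$ and $q_b(\gamma)=0$ for $b<a$. So, for a vector $\alpha$ whose last nonzero entry is $\alpha_a$, assumption (A1) gives

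$$\alpha^TH\alpha\ge\alpha_a^2\,(Q^a\mathbf 1)(\ell)>0 .$$

*Total variation.* By Skorokhod's theorem we may assume that $(m_i,H_i)$ converges almost surely. At a positive definite covariance, a Gaussian law is continuous in its parameters for total variation. By bounded convergence, the law of $\Phi_i$ converges in total variation to the Gaussian limit of $m_i$ convolved with $N(0,\sigma^2H\otimes I_d)$. ∎

## 5 Onset Analysis

### 5.1 From Walks to Trees

Suppose a tree walk $w$ ends at a non-root vertex $v$, and let $T_v$ be the subtree formed by $v$ and its descendants. In (1), summing over the labels of $T_v$ gives the factor $Q(t_{T_v}\mu)$, evaluated at the label of the parent of $v$. Therefore

$$t(w;\mu)\ne0\quad\Longrightarrow\quad|T_v|\ge\tau. \tag{5}$$

**Lemma 8.** *For every finite $h\le\tau$, we have $\theta_h=\eta_h\mu$. Hence $\kappa\ge\tau$. For finite $\tau$, equality holds if and only if $Q(\eta_\tau\mu)\ne0$.*

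*Proof.* If $e(w)=h$ and $w$ is not closed, then $|T_v|<h\le\tau$, so its weight vanishes by (5). The closed tree walks with $2h$ steps and $h$ edges are exactly the depth-first tours of the plane trees with $h$ edges. The tour of $T$ has weight $t_T\mu$. ∎

Both bounds on $\tau$ use the following recursion, defined for positive integers $p_1,\dots,p_N$:

$$b_0=0,\qquad b_j=p_j(b_{j-1}+1). \tag{6}$$

### 5.2 Proof of Theorem 6

We construct a model with $\kappa=\tau=b_N$ and then choose the $p_j$.

**Classes.** Take *types* $(j,a)$ for $1\le j\le N$ and $1\le a\le p_j$. Add one or more *blank* types, and denote one of them by $(N,0)$. Choose a set $J$ of types that contains $(N,0),\dots,(N,p_N)$.

Each $x\in J$ gives two classes, $(x,+)$ and $(x,-)$. Every other type gives one class. All classes have proportion $1/L$, and we use the inner product $\langle f,g\rangle=L^{-1}\sum_\ell f(\ell)g(\ell)$. A function of the type is regarded as a function of the class.

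**Monomials.** Let $z_j$ equal $a$ on type $(j,a)$ and zero on all other types. The list

$$\mathbf 1,\ z_1,\dots,z_1^{p_1},\ z_2,\dots,z_2^{p_2},\ \dots,\ z_N,\dots,z_N^{p_N}$$

is linearly independent, by the Vandermonde determinant. Give $\mathbf 1$ weight $0$ and $z_j^a$ weight $a(b_{j-1}+1)$. The weights increase strictly along the list, and $z_j^{p_j}$ has weight $b_j$.

Apply Gram–Schmidt to the list. Let $g_j$ be the unit vector obtained from $z_j$, and let $g_j'$ be the one obtained from the preceding monomial, which has weight $b_{j-1}$.

**Parameters.** Choose distinct positive numbers $\beta(x)$ for $x\in J$. Put $\chi(N,a)=(-1)^{p_N-a}\binom{p_N}a$ for $0\le a\le p_N$, and $\chi=0$ on the other types. Define

$$\psi(x,\pm)=\pm\beta(x),\qquad\mu(x,\pm)=\pm\chi(x)/\beta(x),$$

with $\psi=\mu=0$ on unsplit classes. Set

$$\bar B=\mathbf 1\mathbf 1^T+\delta\Big(\psi\psi^T+\sum_{j=1}^N\big(g_jg_j'^T+g_j'g_j^T\big)\Big),$$

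where $\delta>0$ is small enough that all entries are positive.

Let $U_h$ be the span of the listed monomials of weight at most $h$, with $U_{-1}=\{0\}$. Let $\mathfrak m_h$ be the listed monomial of weight $h$, or zero if there is none.

**Lemma 9.** *For every rooted tree $T$ with $h$ edges, $t_T\in\alpha_T\mathfrak m_h+U_{h-1}$ for some $\alpha_T\ge0$. Some tree with $b_N$ edges has $\alpha_T>0$.*

*Proof.* Write $U_h^+=[0,\infty)\,\mathfrak m_h+U_{h-1}$. We have $z_iz_j=0$ for $i\ne j$. For $a>p_j$, the power $z_j^a$ is a combination of $z_j,\dots,z_j^{p_j}$, whose weights are less than $a(b_{j-1}+1)$. Hence $U_hU_{h'}\subseteq U_{h+h'}$ and $U_h^+U_{h'}^+\subseteq U_{h+h'}^+$.

A listed monomial $f$ of weight $h$ is orthogonal to $\psi$, so

$$Qf=\langle\mathbf 1,f\rangle\mathbf 1+\delta\sum_j\big(\langle g_j',f\rangle g_j+\langle g_j,f\rangle g_j'\big).$$

It is also orthogonal to all later Gram–Schmidt vectors, and it has positive inner product with its own. Thus $Qf\in U_h$, unless $h=b_{j-1}$ for some $j\le N$. In that case $Qf$ is a positive multiple of $z_j=\mathfrak m_{h+1}$ modulo $U_h$. It follows that $QU_h^+\subseteq U_{h+1}^+$, and the first claim follows by induction on $T$.

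For the second, let $T_0$ be a single vertex, and let the root of $T_j$ have $p_j$ children, each carrying $T_{j-1}$. Then $|T_j|=b_j$. By induction, $t_{T_j}=(Qt_{T_{j-1}})^{p_j}$ has a positive coefficient on $z_j^{p_j}$. ∎

**The onset.** If $f$ depends only on the type, then $f\mu$ is orthogonal to every function of the type. Hence

$$Q(f\mu)=\frac{2\delta}L\Big(\sum_{a=0}^{p_N}(-1)^{p_N-a}\binom{p_N}af(N,a)\Big)\psi .$$

The sum is a finite difference of order $p_N$. It vanishes on every listed monomial except $z_N^{p_N}$, where it equals $p_N!$.

By Lemma 9, $Q(t_T\mu)=0$ for $|T|<b_N$. For $|T|=b_N$ it is a nonnegative multiple of $\psi$, and at least one such multiple is positive. Lemma 8 now gives $\kappa=\tau=b_N$. Since $Q\psi=\delta\langle\psi,\psi\rangle\psi$, every $\xi_k$ is a positive multiple of $\psi$.

**Part (a).** We claim that every integer $\kappa\ge0$ arises as $b_N$ with $\sum_jp_j\le3\log_2(\kappa+2)-3$. The empty sequence gives $0$, and the sequence $(1)$ gives $1$. For $\kappa\ge2$, start with a sequence for $\kappa'=\lfloor\kappa/2\rfloor-1$ and append $2$. If $\kappa$ is odd, also append $1$. Since $\kappa'+2\le(\kappa+2)/2$, the claim follows by induction.

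Take $\kappa=(K-1)/2$, use two blank types, and let $J$ contain all types. Then $L=2(2+\sum_jp_j)\le6\log_2K$, and the entries of $\psi$ are distinct.

Let $x$ be the second blank type, so that $\mu(x,\pm)=0$. Exchanging all signs preserves $\bar B$ and $\pi$ and negates $\mu$. Hence $\mathcal G_{(x,-)}$ is the reflection of $\mathcal G_{(x,+)}$ through the origin. Both Gaussians are centered, by Theorem 5 and Lemma 8, so they are equal. The two classes have opposite signs in $\psi$.

**Part (b).** Take all $p_j=3$ and $|J|=4$, with one, two or three blank types. This realizes every $L\ge8$ with $N\ge(L-7)/3$. Then

$$K=2b_N+1=3^{N+1}-2\ge\tfrac79\,3^{(L-4)/3}\ge3^{L/3}/6 .\qquad∎$$

**Remark.** One nonlinearity removes the delay in these models. The cubed features $x_i^3$ have class means $\mu^3+3\sigma^2\mu$. Their image under $Q$ is $(2\delta/L)\,\psi\sum_x\chi(x)^3/\beta(x)^2$, which is nonzero if $\beta(N,0)$ is chosen small enough. One aggregation then has signal of order $\nu$ and noise $O_P(\sqrt\nu)$.

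### 5.3 Proof of Theorem 7

**Part (a).** By Lemma 8, only the bound on $\tau$ remains. Let $V_h=\mathrm{span}\{t_T:|T|\le h\}$, with $V_{-1}=\{0\}$. Call $T$ *new* if $t_T\notin V_{|T|-1}$. Since $V_h\subseteq\mathbb R^L$, new trees have at most $L$ distinct sizes. A smallest tree with $Q(t_T\mu)\ne0$ is new.

We have $V_hV_{h'}\subseteq V_{h+h'}$ and $QV_h\subseteq V_{h+1}$. So a new tree stays new if we delete a branch at its root. It also stays new if its root has one child and we remove the root.

Suppose the root of a new tree $T$ has $p$ branches. Delete them one at a time until only a largest one is left, then remove the root to obtain $T'$. Counting $T$, we have passed through $p$ new trees of distinct sizes larger than $|T'|$. Also $|T|\le p(|T'|+1)$.

Repeat this down to a single vertex. We obtain $\tau\le b_N$ for a sequence (6) with $1+\sum_jp_j\le L$.

Next we show that $b_j+2\le s_j:=3^{1+(p_1+\dots+p_j)/3}$. This holds for $j=0$. By induction, $b_j+2\le p_j(s_{j-1}-1)+2$. If $p_j\ge2$, this is at most $p_js_{j-1}\le3^{p_j/3}s_{j-1}$. If $p_j=1$, it equals $s_{j-1}+1\le\frac43s_{j-1}\le3^{1/3}s_{j-1}$.

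Thus $\tau\le3^{(L+2)/3}-2$, which gives $2\tau+2\le5\cdot3^{L/3}$.

**Part (b).** Since $\kappa$ is the minimum of its values over the feature coordinates, we may take $d=1$. The entries of $Q\theta_h$ are polynomials in the $L^2+L$ entries of $(Q,\mu)$. By Hilbert's basis theorem, the ideal they generate is already generated by those with $h\le h_L$, for some finite $h_L$. Hence $\kappa>h_L$ implies $\kappa=\infty$.

Part (c) is proved in Appendix A. ∎

## 6 Conclusion

The depth invariance of the poly-GNN rate is the case $K=1$ of a general law. When the expected graph erases the class means, backtracking in the sampled graph can restore a signal. That signal overtakes the noise at an odd depth, which can be exponential in the number of classes. The late-onset examples rely on exact cancellations and very large graphs, so they describe the worst case.

Two questions remain for unmasked networks when the smallest trees cancel. We do not know whether $\tau<\infty$ always implies $K<\infty$, or whether every finite $K$ is $O(3^{L/3})$.

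## Appendix A. Proof of Theorem 7(c)

Step $a$ of a walk now uses $A_a$. Lemma 1 remains valid if each sequence is weighted by the probability that the masks allow all its steps. This weight is independent of $n$ and of the labels, and it factors over edges. All errors in that lemma are $o(1)$, since $\nu=n^{o(1)}$.

**Depth $k\le2\tau$.** By (5), a non-closed walk of nonzero weight has at least $\tau$ edges below its endpoint. It crosses each of them at least twice, so its length is at least $2\tau+1$. Only closed walks contribute, and the means are $O(\nu^{k/2})$.

Let $C=A_1\cdots A_k$. The row sums $(C\mathbf 1)_i$ have means of order $\nu^k$. Their variances are $O(\nu^{2k-1})$, because edge-disjoint walks are independent and every other pair has at most $2k-1$ edges. The entries of $C$ are nonnegative integers, so

$$\|C\|_F^2\ge\mathbf 1^TC\mathbf 1\asymp_Pn\nu^k .$$

Lemma 6 gives $\nu^{k/2}/\bar D_k=O_P(1)$. Hence every SNR is $O_P(1)$.

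**Depth $k=2\tau+j$ with $j\in\{1,2\}$.** Since $Q\mu=0$, we have $\tau\ge1$. Fix a plane tree $T$ with $\tau$ edges and $Q(t_T\mu)\ne0$. Color each pair of nodes independently with a uniformly chosen edge of $T$. Leave $A_1,\dots,A_j$ unmasked. Let $A_{j+a}$ keep the pairs whose color is the edge crossed at step $a$ of the tour of $T$.

*Signal.* A closed tree walk has at most $k/2<k-\tau$ edges. By (5), any other walk of nonzero weight has at most $k-\tau$ edges. Equality requires a path of length $j$ followed by the tour of a plane tree with $\tau$ edges.

The masks allow two steps of that tour to use the same edge only if they do so in the tour of $T$. This pairing of steps determines the plane tree. So the class centers are

$$\tau^{-\tau}\nu^{k-\tau}Q^j(t_T\mu)+O(\nu^{k-\tau-1}).$$

Suppose all rows of $Q^j(t_T\mu)$ were equal, for both $j=1$ and $j=2$. Then $Q\mathbf 1$ would be constant, and so would $t_T$. This would make $Q(t_T\mu)$ a multiple of $Q\mu=0$, a contradiction. Thus, for one of the two depths, two centers differ by order $\nu^{k-\tau}$.

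*Noise.* Since $0\le C\le A^k$ entrywise, each row of $C\varepsilon$ has mean square $O(\nu^k)$. In the variance of a coordinate of $(CZ\mu)_i$, the tree sequences whose two walks share no edge cancel against the squared mean.

Consider a pair of nonzero weight that shares an edge. Charge each step the reciprocal of the total number of crossings of its edge. The charges sum to $e(\boldsymbol w)$.

We claim that each walk has at least $2\tau+1$ steps of charge at most $1/2$. This is clear if the walk crosses no single edge. Otherwise its endpoint lies beyond a single edge, where the other walk never goes, so the argument for (5) applies. It gives $2\tau$ such steps below the endpoint, and the shared edge gives one more.

Therefore $e(\boldsymbol w)\le2k-2\tau-1$, and $\bar D_k=O_P(\nu^{k-\tau-1/2})$. Comparing with the signal gives $1/\mathrm{SNR}=O_P(\nu^{-1/2})$. ∎
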